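\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assp}[theo]{Assumption}

\begin{document}

\title{{\Large\bf The Blow-up Time of the Lipschitz Bound Determines the Complexity of Score-based Generative Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mooney, Wang, Xin and Yu showed that if the data density has a Lipschitz score and $D^2\log p_0\preceq L_0I_n$, then the score of the forward process stays Lipschitz up to the time $T_*=\log(1+1/L_0)$, and in general no longer. We prove that this time also decides the cost of sampling. For such data in $\R^n$, with norm of order $\sqrt n$, the optimal number of rounds of score evaluations is $1+\sqrt n\,e^{-T_*/2}$ up to logarithmic factors. \textit{The lower bound}, which is the main result, applies to every randomized algorithm with polynomially many evaluations. It holds even if the score and the log-density are supplied with super-polynomially small error at every point and every time, and even if only Wasserstein error $c\sqrt n$ is requested. \textit{The upper bound} uses the Lipschitz estimate before $T_*$ and a recent general sampler after it. In particular, log-concave data need only polylogarithmically many rounds, while data with a $1$-Lipschitz score can be as hard as data with no smoothness at all.
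\end{abstract}

\section{Introduction}

A score-based generative model (SGM) \cite{HJA,Song} turns noise into data by evaluating the score $\nabla\log p(t,\cdot)$ of a forward diffusion at many times $t$. Its work is the number of evaluations. Its latency is the number of rounds, where a round is a batch of evaluations made in parallel.

The cost is understood at two extremes. If the score is $O(1)$-Lipschitz \emph{at all times}, polylogarithmically many rounds suffice \cite{CRYR,GCC}, and so do $\widetilde O(n^{1/3})$ sequential evaluations \cite{JL}. With no smoothness, the nearly linear bounds of \cite{BBDD,CCDR} were recently improved to $\widetilde O(\sqrt n)$ rounds \cite{Auto} and then to $\widetilde O(\sqrt n)$ evaluations \cite{Settle}, and the latter is optimal \cite{XP}.

Smoothness at all times is a hypothesis on the solution of a PDE. Mooney, Wang, Xin and Yu \cite{MWXY} asked what follows from smoothness of the data alone. They proved that a Hessian bound with $D^2\log p_0\preceq L_0I_n$ persists until
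\begin{equation}\label{Tstar}
T_*=\log(1+1/L_0),
\end{equation}
and gave an example in which it fails exactly then. Using local estimates past $T_*$, they obtained convergence in $O(n^3\log^2n)$ steps. Their example is one-dimensional, and its Hessian is large only far out, where there is almost no mass. It therefore leaves open whether the blow-up harms sampling. One could hope that a better estimate, or a better algorithm, gives smooth data the same guarantees as an always smooth score.

\textbf{The goal of this paper} is to settle this question. The blow-up is an obstruction for every algorithm, and $T_*$ measures its size.

\paragraph{Related work}
Xun and Price \cite{XP} proved that $\widetilde\Omega(\sqrt n)$ evaluations are needed in general. The dependence on the score error was determined in \cite{Settle,Acc}. Kou and Wang \cite{KW}, following \cite{AGR}, proved an $\widetilde\Omega(n^{1/3})$ bound on rounds for near-isotropic targets. The targets in these bounds are Gaussian mixtures on random codes, whose initial score has a Lipschitz constant that grows with $n$. Their oracles are accurate on average, and hide information by answering wrongly on sets of small mass. Here the Lipschitz constant is at most $1$, and the oracle is accurate everywhere.

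He and Zhang \cite{HZ} perturbed Gaussians by smooth bumps to prove an exponential lower bound for queries at time zero. They also showed that smoothness at all times is strictly stronger than initial smoothness. We use bumps as well, but must handle queries at all times. The device of spreading mass over codes of many sizes appears in \cite{Settle,Acc}. Finding cliques in few rounds has been studied for edge queries in \cite{FGNRT}.

\textbf{The main contributions} are the following.
\begin{itemize}
\item A lower bound of order $\sqrt{nL_0}/\log^2(nQ/\delta)$ on the rounds of any sampler that makes $Q$ evaluations of uniform accuracy $\delta$, for data with $-I_n\preceq D^2\log p_0\preceq L_0I_n$ and $L_0\le1$. The proof is self-contained.
\item A matching upper bound for all $L_0\ge0$. The round complexity is $\widetilde\Theta(1+\sqrt n\,e^{-T_*/2})$.
\item For each fixed $L_0>0$, the optimal number of evaluations, which is $\widetilde\Theta(\sqrt n)$. Neither initial smoothness nor parallelism improves the exponent.
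\end{itemize}

Section \ref{sec:prelim} fixes the model and explains the idea. Section \ref{sec:lower} states the lower bound and constructs the hard data. Section \ref{sec:upper} gives the upper bound. Quoted results and proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background and Setting}

The \emph{forward process} is $dX_t=-\frac12X_t\,dt+dW_t$ with $X_0\sim p_0$, and $p(t,\cdot)$ is the density of $X_t$.

\begin{assp}\label{ass:class}
Let $L_0\ge0$ and $L_1\ge1$. The density $p_0$ on $\R^n$ is positive and $C^2$, and
\[
-L_1I_n\preceq D^2\log p_0\preceq L_0I_n,\qquad \E\exp\big(|X_0|^2/(4n)\big)\le2 .
\]
We write $\mathcal P_n(L_0,L_1)$ for this class.
\end{assp}

The second condition fixes the scale, and the standard Gaussian satisfies it. Log-concave data have $L_0=0$ and $T_*=\infty$. In general $e^{-T_*}=L_0/(1+L_0)$ is within a factor $2$ of $\min(L_0,1)$.

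A \emph{$\delta$-accurate oracle} for $p_0$ is a fixed map $\mathcal O:[0,\infty)\times\R^n\to\R^{1+n}$ with
\[
\big|\mathcal O(t,x)-\big(\log p(t,x),\nabla\log p(t,x)\big)\big|\le\delta\qquad\text{for all }t\ge0,\ x\in\R^n .
\]
This is much stronger than the usual $L^2$ assumption, so our lower bound also holds under that assumption. An \emph{$(R,Q)$-sampler} is a measurable randomized algorithm that evaluates $\mathcal O$ at no more than $Q$ points, in $R$ batches, and returns $\hat X\in\R^n$. Each batch may depend on all earlier answers. Computation between batches is unrestricted.

\subsection{Foundational Ideas based on the Heat Equation and Random Cliques}

As in \cite{MWXY}, we remove the Gaussian part and pass to the heat equation. Let $V\in\R^d$ have law $\nu\propto e^{U}\gamma_d$, where $\gamma_d$ is the standard Gaussian density and $U$ is bounded, with bounded derivatives. For $\sigma\in[0,1]$ and $y\in\R^d$ put $\mu=\mathcal N(y,\sigma^2I_d)$ and
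\begin{equation}\label{S}
\bar p(\sigma,y)=\int e^U d\mu,\qquad
S(\sigma,y)=(\log\bar p,\nabla_y\log\bar p)=\Big(\log \int e^Ud\mu,\ \frac{\int\nabla U\,e^Ud\mu}{\int e^Ud\mu}\Big).
\end{equation}
For an independent standard Gaussian $\xi$, the density of $\sqrt{1-\sigma^2}\,V+\sigma\xi$ at $x$ is
\begin{equation}\label{OU}
\gamma_d(x)\,\bar p\big(\sigma,\sqrt{1-\sigma^2}\,x\big)/\bar p(1,0).
\end{equation}
So it is enough to study queries to $S$.

Here is an informal account of the construction. Split $\R^d$ into $k$ blocks of dimension $m$. Each block contains exponentially many narrow bumps, which are the vertices of a sparse random graph. A typical sample lies in the bumps of a clique of size about $k/2$. A bump has log-height $O(m)$ and radius of order $\sqrt m$, so its Hessian is $O(1)$.

The masses of the bumps are spread evenly over $m$ logarithmic scales. As a result, whatever the query, the new bumps heavy enough to be noticed carry only about $1/m$ of the weight of a block. When $m$ exceeds $k$ by a logarithmic factor, one round can add only logarithmically many vertices to a known clique. Hence nearly $k\approx\sqrt d$ rounds are needed.

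\paragraph{General notations}
We write $\|\cdot\|_2$ for the spectral norm. The symbols $C$ and $O(\cdot)$ denote absolute constants, and tildes hide logarithmic factors. The empty set counts as a clique. We often use
\begin{equation}\label{vol}
(2\alpha)^m\le\mathrm{vol}\{x\in\R^m:|x|\le\alpha\sqrt m\}\le(5\alpha)^m .
\end{equation}

\section{Sharp Lower Bound under an Initial Hessian Bound}\label{sec:lower}

\begin{theo}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $Q\ge1$, $\delta\in(0,1]$, $L_0\in(0,1]$ and
\[
1\le R\le c_0\frac{\sqrt{nL_0}}{\log^2(nQ/\delta)} .
\]
For every $(R,Q)$-sampler there are a $C^\infty$ density $p_0\in\mathcal P_n(L_0,1)$, a $\delta$-accurate oracle for it, and a set $\mathcal T\subset\R^n$ such that
\[
p_0(\mathcal T)\ge0.99,\qquad \Prob\big(\dist(\hat X,\mathcal T)\ge c_0\sqrt n\big)\ge0.99 .
\]
In particular, the error is at least $0.98$ in total variation and at least $0.98\,c_0\sqrt n$ in the $1$-Wasserstein distance.
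\end{theo}

The proof is in Section \ref{pf:lower}.

\begin{rmk}
The oracle in the proof rounds the query to a very fine grid and returns the true value plus independent uniform noise. The bound remains $n^{1/2-o(1)}$ for fixed $L_0$ when $Q$ and $1/\delta$ are as large as $\exp(n^{o(1)})$. Returning the origin has Wasserstein error $O(\sqrt n)$, so with fewer rounds no sampler beats this by more than a constant factor.
\end{rmk}

\subsection{Construction of the Data}\label{sec:construction}

Put
\begin{gather*}
\ell=\lceil\log(nQ/\delta)\rceil,\qquad N=e^\ell,\qquad j_0=14\ell,\qquad b=C_*\ell^2,\\
m=1000\,bk,\qquad d=km\le n .
\end{gather*}
Here $C_*$ is a large absolute integer, and $k$ is chosen in Section \ref{pf:lower}. Throughout, $k$ is larger than a suitable absolute constant, and $o(1)$ refers to $k\to\infty$. Write $v=(v_1,\dots,v_k)\in(\R^m)^k$.

\paragraph{The graph}
A vertex is a triple $z=(i_z,\rho_z,x_z)$, consisting of a block, a rate and a center. For each $i\in\{1,\dots,k\}$ and $\rho\in\{1,\dots,m\}$, independently, the centers form a Poisson process on $\{|x|\le2\sqrt m\}\subset\R^m$ with density $e^\rho/m$. Vertices in different blocks are joined independently with probability $e^{-b}$. Call this graph $G$.

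Let $a=10^{-4}$. We say that $G$ is \emph{separated} if it has at most $e^{4m}$ vertices and centers in the same block are more than $4a\sqrt m$ apart. The densities sum to at most $e^m$. By \eqref{vol}, the expected numbers of vertices and of close pairs are at most $(10e)^m$ and $(200e^2a)^m$. So $G$ is separated with probability $1-o(1)$.

We call $z$ \emph{near} $y\in\R^d$ if $|x_z-y_{i_z}|\le2a\sqrt m$. For fixed $y$,
\begin{equation}\label{near}
\E\,\#\{z\text{ near }y\}\le(10ea)^m\le e^{-5m}.
\end{equation}

\paragraph{The bumps}
Fix a smooth nondecreasing $\eta$ with $\eta=0$ on $(-\infty,0]$ and $\eta=1$ on $[1,\infty)$. Let $r\le a/2$ be a small absolute constant, chosen in Section \ref{pf:stab}. On $\R^m$ define
\[
\theta(x)=\eta\Big(2-\frac{|x|^2}{r^2m}\Big),\qquad \phi(x)=e^{H\theta(x)}\mathbf 1\{\theta(x)\ge0.9\},
\]
where $H$ is determined by $\int\phi=1$. By \eqref{vol}, for small $r$,
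\begin{equation}\label{H}
100m\le m\log(1/(10r))\le H\le m\log(1/r).
\end{equation}
Let $B_z$ be the closed ball of radius $2r\sqrt m$ about $x_z$. In a separated graph, the balls in one block are disjoint.

\paragraph{The potential}
Given $v$, let $z_i$ be the vertex of block $i$ with $v_i\in B_{z_i}$. Put $\theta_i=\theta(v_i-x_{z_i})$ and $\rho_i=\rho_{z_i}$. If there is no such vertex, put $\theta_i=\rho_i=0$. Let $\Gamma$ be the set of pairs $\{i,j\}$ for which $z_i$ and $z_j$ exist and are not adjacent.

We must suppress non-cliques without creating a large Hessian. Penalizing each pair separately would add up to $k$ terms in one block. Instead we use the distance to the convex set
\[
P_\Gamma=\{w\in\R^k:\ w_i+w_j\le1\text{ for all }\{i,j\}\in\Gamma\}.
\]
Let $\zeta$ have a smooth density supported in $[0,0.1]^k$, and put $\Pi_\Gamma(w)=\E\,\dist(w-\zeta,P_\Gamma)^2$. With $\tilde\theta_i=\eta(2\theta_i)$, define
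\begin{equation}\label{U}
U_G(v)=\sum_{i}\big(H\theta_i-\rho_i\tilde\theta_i\big)+b\sum_{i<j}\tilde\theta_i\tilde\theta_j-2H\,\Pi_\Gamma(\theta_1,\dots,\theta_k).
\end{equation}
If $G$ is not separated, put $U_G=0$. Let $\nu_G\propto e^{U_G}\gamma_d$, and let $S_G$ be given by \eqref{S}.

\begin{prop}\label{prop:smooth}
The function $U_G$ is $C^\infty$, and
\[
|U_G|\le C_0d,\qquad|\nabla U_G|\le C_0\sqrt d,\qquad\|D^2U_G\|_2\le C_0,
\]
where $C_0\ge1$ depends only on $r$. Changing one block of $v$ changes $U_G(v)$ by at most $C_1H$, where $C_1$ does not depend on $r$.
\end{prop}

\begin{prop}\label{prop:mass}
Let $\mathcal T_G$ be the set of $v$ for which some clique $K$ with $|K|\ge k/4$ has $v_{i_z}\in B_z$ for all $z\in K$. With probability $1-o(1)$, we have $\nu_G(\mathcal T_G)\ge0.99$.
\end{prop}

The proofs are in Sections \ref{pf:smooth} and \ref{pf:mass}.

\subsection{Influence of a Vertex on the Score}

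Call a query $(\sigma,y)$ \emph{coarse} if $\sigma\ge r^{1/100}$, and \emph{fine} otherwise. Write $\mu_i=\mathcal N(y_i,\sigma^2I_m)$. For a coarse query and a clique $K$, define
\begin{equation}\label{weights}
u(z)=e^{-\rho_z}\!\int\phi(\cdot-x_z)\,d\mu_{i_z},\quad
\omega(K)=e^{b\binom{|K|}2}\prod_{z\in K}u(z),\quad Z=\sum_K\omega(K).
\end{equation}

\begin{prop}\label{prop:stab}
Let $G$ be separated, and let $A$ be a set of vertices. For a coarse query, put $I(z)=e^{-m}+Z^{-1}\sum_{K\ni z}\omega(K)$. For a fine query, suppose that no vertex of $A$ is near $y$, and put $I(z)=e^{-m}$. If $\sum_{z\in A}I(z)\le1/20$, then
\[
|S_G(\sigma,y)-S_{G\setminus A}(\sigma,y)|\le C\sqrt d\sum_{z\in A}I(z).
\]
\end{prop}

The proof is in Section \ref{pf:stab}.

\subsection{Slow Growth of Cliques}

Let the \emph{grid} consist of all $(\sigma,y)$ whose coordinates are multiples of $1/\lceil e^{d^2}\rceil$. At each grid point, let $\hat S_G$ be $S_G$ plus an independent noise vector, uniform on $[-N^{-2},N^{-2}]^{1+d}$.

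\begin{prop}\label{prop:growth}
Suppose that a deterministic algorithm reads $\hat S_G$ at no more than $Q+1$ grid points, in $R$ rounds with $1\le R\le N$, and returns $\hat v\in\R^d$. With probability $1-o(1)$, every clique of vertices near $\hat v$ has fewer than $2j_0R$ vertices. The $o(1)$ term does not depend on the algorithm.
\end{prop}

The proof is in Sections \ref{pf:count} and \ref{pf:growth}.

\section{Optimal Complexity in Terms of the Blow-up Time}\label{sec:upper}

\begin{theo}\label{thm:upper}
Let $\varepsilon\in(0,1/2]$ and $\Lambda=nL_1/\varepsilon$. There is an $(R,Q)$-sampler with
\[
R\le C\big(1+\sqrt n\,e^{-T_*/2}\big)\log^7\Lambda,\qquad Q\le\Lambda^C,
\]
whose total variation error is at most $\varepsilon$ for every $p_0\in\mathcal P_n(L_0,L_1)$ and every $\Lambda^{-C}$-accurate oracle. The same guarantee is also attained with $Q\le C\sqrt n\log^6\Lambda$. Neither sampler uses the log-density.
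\end{theo}

The proof is in Section \ref{pf:upper}. The second assertion is essentially the theorem of \cite{Settle}.

\begin{cor}\label{cor:law}
Fix $L_1\ge1$ and a sufficiently large constant $\kappa$. Take $Q=n^\kappa$ and $\delta=n^{-\kappa}$. Uniformly in $L_0\ge0$, the least number of rounds that guarantees total variation error $1/10$ on $\mathcal P_n(L_0,L_1)$ is
\[
\widetilde\Theta\big(1+\sqrt n\,e^{-T_*/2}\big).
\]
\end{cor}

\noindent\textbf{Proof:} Combine Theorem \ref{thm:upper} with Theorem \ref{thm:lower}, applied with $\min(L_0,1)$. At least one round is needed, because for large $n$ the class contains two nearly singular Gaussians. \qed

We can now compare with the two cases treated in \cite{MWXY}.

\paragraph{Case I: nearly log-concave data}
Polylogarithmically many rounds suffice if and only if $L_0=\widetilde O(1/n)$, that is, $T_*\ge\log n-O(\log\log n)$. The forward process needs time about $\log n$ to approach the Gaussian. So fast sampling is possible exactly when the Lipschitz estimate lasts until the forward process has almost mixed.

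\paragraph{Case II: general smooth data}
For each fixed $L_0>0$, however small, the optimal number of rounds and the optimal number of evaluations are both $\widetilde\Theta(\sqrt n)$. In particular, the guarantees of \cite{CRYR,GCC,JL} fail, for every algorithm, if the Lipschitz hypothesis is imposed at time zero only.

\section{Conclusion}

We determined the round complexity of score-based sampling from an initial Hessian bound. The time at which the Lipschitz estimate of \cite{MWXY} breaks down is the quantity that governs the cost. Hence no refinement of the estimates past that time, and no change of sampler, can give a bound with a smaller power of $n$.

\paragraph{Limitation}
The lower bound requires $\delta>0$, and says nothing about oracles that return exact real numbers. When $L_0$ is polynomially small in $n$, the upper bound matches in rounds, but we have not matched it in the total number of evaluations. The constant $c_0$ is very small, and the logarithmic factors are not optimized.

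\appendix

\section{Results used in the proofs}

The first two facts are standard properties of Poisson processes; see \cite{LP}.

\begin{lem}[Mecke formula]\label{lem:mecke}
Let $\iota$ be the intensity measure of the vertices of $G$. Let $G+A$ be obtained by adding the vertices $A$ and drawing their edges independently. For measurable $F\ge0$,
\[
\E\sum_{A\subset G,\ |A|=j}F(A,G)=\frac1{j!}\int\E F(A,G+A)\,\iota^{\otimes j}(dA).
\]
\end{lem}

\begin{lem}[Bernstein inequality]\label{lem:bern}
Let $Y$ be the sum of a function $0\le f\le\vartheta$ over a Poisson process, with $\E Y\le1$. Then $\Prob(|Y-\E Y|\ge s)\le2e^{-s^2/(3\vartheta)}$ for $0<s\le1$.
\end{lem}

The next result is used only for the upper bound. It is the case $\eta=d_\star^{-1/2}$ of the cited theorem, with the intrinsic dimension bounded by using a single ball.

\begin{prop}[Theorem 1.1 of \cite{Settle}]\label{prop:settle}
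Let $\pi$ be supported in a ball of radius $\varrho$ in $\R^n$, with second moment at most $n$. Let $\pi_\tau=\pi*\mathcal N(0,\tau I_n)$ and $\tau_0,\varepsilon\in(0,1)$. Put $d_\star=\min(n,1+\varrho^2/\tau_0)$ and $\ell_\star=C\log(2n/(\tau_0\varepsilon))$. Suppose that the available score estimates satisfy
\[
\sup_{\tau\ge\tau_0}\tau\,\E_{\pi_\tau}|\hat s_\tau-\nabla\log\pi_\tau|^2\le\epsilon_{\rm sc}^2 .
\]
Then $2\sqrt{d_\star}\,\ell_\star^6$ evaluations suffice to sample $\pi_{\tau_0}$ with total variation error at most $\varepsilon+d_\star^{1/4}\ell_\star^3\epsilon_{\rm sc}$.
\end{prop}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:smooth}}\label{pf:smooth}

Let $w\in(-\infty,1]^k$, and let $w^*$ be its projection onto $P_\Gamma$. Clip each $w_i^*$ to the interval $[\min(w_i,0),w_i]$. The result still lies in $P_\Gamma$, because all its coordinates are at most $1$ and each raised coordinate is at most $0$. It is also no farther from $w$. Hence $\min(w_i,0)\le w_i^*\le w_i$. This has two consequences.

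First, the gradient $2(w-w^*)$ of the squared distance lies in $[0,2]^k$. It is $2$-Lipschitz because $P_\Gamma$ is convex. So the smooth function $\Pi_\Gamma$ satisfies $|\partial_i\Pi_\Gamma|\le2$ and $\|D^2\Pi_\Gamma\|_2\le2$ on $[0,1]^k$.

Second, if $w_i\le0$, the pairs containing $i$ can be deleted from $\Gamma$ without changing the distance. Indeed, the projection onto the larger set already satisfies their constraints. Thus \eqref{U} does not depend on $z_i$ when $\theta_i=0$.

Since $\theta_i$ vanishes near the boundary of each ball, locally $U_G=\Phi(\theta_1,\dots,\theta_k)$ for a fixed smooth $\Phi$. As $bk\le m\le H$, we have $|\partial_i\Phi|\le CH$ and $\|D^2\Phi\|_2\le CH$, with $C$ independent of $r$. To change one block, lower $\theta_i$ to zero and then raise it with the new vertex. This gives the bound $C_1H$, and also $|U_G|\le C_1kH$.

Finally, $|\nabla\theta|\le C/(r\sqrt m)$ and $\|D^2\theta\|_2\le C/(r^2m)$. The $\theta_i$ depend on orthogonal blocks, so
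\[
|\nabla U_G|\le\frac{CH\sqrt k}{r\sqrt m},\qquad\|D^2U_G\|_2\le\frac{CH}{r^2m}.
\]
Now apply \eqref{H}. \qed

\subsection{Proof of Proposition \ref{prop:stab}}\label{pf:stab}

\textbf{Step 1: a pointwise bound.} Let $\beta_i$ equal $e^{0.95H}$ on the balls of block $i$, and $1$ elsewhere. We claim that for each $v$ there is a clique $K$ with
\begin{equation}\label{pointwise}
e^{U_G(v)}\le e^{b\binom{|K|}2}\prod_{z\in K}e^{-\rho_z}\phi(v_{i_z}-x_z)\prod_{i\notin K}\beta_i(v_i).
\end{equation}
Here and below, $i\notin K$ means that $K$ has no vertex in block $i$.

Among the blocks with $\theta_i\ge0.9$, take a maximal matching in $\Gamma$. The unmatched ones give a clique $K$. Each matched pair has $w_i+w_j\ge1.6$ at $w=(\theta_i)_i-\zeta$, so it adds at least $0.18$ to the squared distance. The penalty in \eqref{U} is therefore at least $0.18H$ per matched block. So each block outside $K$ contributes at most $0.9H$, plus at most $bk\le0.01H$ from the pair terms. It contributes nothing if $v_i$ is in no ball. This proves \eqref{pointwise}. The same bound, with the same $\beta_i$, holds for $U_{G\setminus A}$.

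\medskip\noindent
\textbf{Step 2: coarse queries.} By \eqref{vol} and \eqref{H}, if $r$ is small,
\begin{equation}\label{halo}
e^{0.95H}\mu_i\Big(\bigcup_{i_z=i}B_z\Big)\le r^{-0.95m}e^{4m}(10r/\sigma)^m\le(10e^4r^{0.04})^m\le e^{-m}.
\end{equation}
For a clique $K$, consider the set where $\phi(v_{i_z}-x_z)>0$ for $z\in K$ and all other $v_i$ avoid the balls. These sets are disjoint, and \eqref{pointwise} is an equality on them. Hence
\begin{equation}\label{Zlow}
\int e^{U_G}d\mu\ge(1-e^{-m})^kZ\ge Z/2 .
\end{equation}
Let $\mathcal B$ be the set where $v_{i_z}\in B_z$ for some $z\in A$. Sum \eqref{pointwise} over $K$ and use \eqref{halo}. For $G'\in\{G,G\setminus A\}$, this gives
\[
\int_{\mathcal B}e^{U_{G'}}d\mu\le2\sum_{z\in A}\Big(\sum_{K\ni z}\omega(K)+e^{-m}Z\Big).
\]
With \eqref{Zlow}, we obtain
\begin{equation}\label{ballmass}
\int_{\mathcal B}e^{U_{G'}}d\mu\le4\sum_{z\in A}I(z)\int e^{U_G}d\mu .
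\end{equation}

\noindent
\textbf{Step 3: fine queries.} If $z$ is not near $y$, then $B_z$ lies in a half-space at distance at least $a\sqrt m$ from $y_{i_z}$. Since $\mu$ is a product measure, Proposition \ref{prop:smooth} shows that the share of $\int e^{U_{G'}}d\mu$ with $v_{i_z}\in B_z$ is at most
\[
e^{C_1H}\mu_{i_z}(B_z)\le\exp\big(C_1m\log(1/r)-\tfrac12a^2mr^{-1/50}\big)\le e^{-m}.
\]
This is the last smallness condition on $r$. The two potentials agree off $\mathcal B$, so their total integrals are within a factor $2$ of each other. Thus \eqref{ballmass} holds again.

\medskip\noindent
\textbf{Step 4.} The two potentials and their gradients agree off $\mathcal B$, and the gradients are bounded by $C_0\sqrt d$. Inserting \eqref{ballmass} into the numerator and denominator of \eqref{S} proves the claim. \qed

\subsection{Weighted counts of cliques}\label{pf:count}

Fix a coarse query. The \emph{level} of a vertex is $h(z)=\min(\lceil-\log u(z)\rceil,6m)$. Let $\bar u_{i,h}$ be the expected sum of $u(z)$ over the vertices of block $i$ and level $h$. It depends only on the query.

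Since $\int\phi=1$, the integral of $e^{\rho}u$ over all centers is at most $1$. Moreover, for a given center, at most one rate produces a given level $h<6m$. The level $6m$ has expected weight at most $(10e)^me^{1-6m}$. Therefore
\begin{equation}\label{spread}
\sum_h\bar u_{i,h}\le1,\qquad\bar u_{i,h}\le1/m\quad\text{for every }h .
\end{equation}
Define
\[
h_j=30\ell+bj,\qquad\bar u_i(j)=\sum_{h>h_j}\bar u_{i,h}.
\]
Note that
\begin{equation}\label{light}
e^{bj}u(z)\le N^{-30}\qquad\text{if }h(z)>h_j .
\end{equation}

\begin{lem}\label{lem:lln}
With probability $1-o(1)$, the graph $G$ is separated and has the following property. For every coarse grid query, block $i$, set $J$ of $j\le k$ vertices outside block $i$, and level $h>h_j$,
\[
\Big|e^{bj}\sum_zu(z)-\bar u_{i,h}\Big|\le N^{-3},
\]
where $z$ runs over the vertices of block $i$ and level $h$ adjacent to all of $J$. We then call $G$ \emph{regular}.
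\end{lem}

\noindent\textbf{Proof:} Condition on the vertices outside block $i$. The common neighbors of $J$ form a Poisson process, thinned by $e^{-bj}$. By \eqref{light} and Lemma \ref{lem:bern}, each inequality fails with probability at most $2\exp(-N^{24}/3)$. There are $e^{O(d)}$ sets $J$, and $e^{O(d^3)}$ grid values of $(\sigma,y_i)$ with $|y_i|\le m$. Since $d\le N$, a union bound applies. If $|y_i|>m$, all levels equal $6m$, and in a separated graph both terms are at most $e^{-m}$. \qed

Let $E$ be a set of vertices, to be thought of as already exposed. Call it \emph{admissible} if $|E|\le N^{20}$ and the graph on $E$ has at most $e^{b/2}$ maximal cliques. For a clique $c\subset E$, put
\[
\bar Z(c)=\omega(c)\prod_{i\notin c}\big(1+\bar u_i(|c|)\big),\qquad\bar Z=\sum_{c\subset E}\bar Z(c),\qquad w_c=\bar Z(c)/\bar Z .
\]
A pair $(c,K)$, with $c\subset E$ and $K\cap E=\emptyset$, is \emph{tight} if $c\cup K$ is a clique and all levels in $K$ are at most $h_{|c|+\max(|K|,j_0)}$. Put
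\[
w(c,K)=w_c\,\omega(c\cup K)/\omega(c)
\]
for tight pairs, and $w(c,K)=0$ otherwise. These quantities depend only on the query and the graph on $E\cup K$.

\begin{lem}\label{lem:headtail}
Let $G$ be regular and $E$ admissible. For every coarse grid query, we have $Z\ge\bar Z/2$. Moreover, for $z\notin E$,
\[
\frac1Z\sum_{K\ni z}\omega(K)\le4\sum_{(c,K):\,z\in K}w(c,K)+4N^{-30}\sum_{(c,K)}w(c,K).
\]
\end{lem}

\noindent\textbf{Proof:} Write a clique as $c\cup\{z_1,z_2,\dots\}$, where $c$ is its part in $E$. Order the $z_j$ by increasing level, breaking ties by block. Let $j$ be the largest index with $h(z_j)\le h_{|c|+j}$, or $0$ if there is none. Call $K=\{z_1,\dots,z_j\}$ the \emph{head}, and call the rest the \emph{tail}. Then $(c,K)$ is tight, and each tail vertex $z_{j'}$ has level above $h_{|c|+j'}$.

Fix $c$, $K$, and the blocks and levels of the tail. Sum over the tail vertices from last to first. At each step Lemma \ref{lem:lln} applies, with $J$ the set of all preceding vertices of the clique. It gives a factor of at most $\bar u_{i,h}+N^{-3}$. Now sum over blocks and levels. The cliques with given $(c,K)$ have total weight at most
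\[
\omega(c\cup K)\prod_{i\notin c}\big(1+\bar u_i(|c|)+6mN^{-3}\big)\le2\bar Z\,w(c,K).
\]
If a specified $z$ must lie in the tail, its step gives a factor of at most $N^{-30}$ instead, by \eqref{light}. So the second assertion follows from the first.

For the first, keep only the cliques with empty head. Excluding the vertices of $E$ costs at most $|E|N^{-30}$ at each step. So each step gives at least $\alpha_{i,h}=(\bar u_{i,h}-2N^{-3})_+$.

Let each block $i\notin c$ independently be empty, with weight $1$, or choose a level $h>h_{|c|}$, with weight $\alpha_{i,h}$. The head is nonempty only if, for some $j\ge1$, at least $j$ blocks choose levels in $(h_{|c|},h_{|c|+j}]$. By \eqref{spread}, this has probability at most
\[
\sum_{j\ge1}\binom kj\Big(\frac{bj}m\Big)^j\le\sum_{j\ge1}\Big(\frac e{1000}\Big)^j\le0.01 .
\]
So $c$ contributes at least $0.99\,\omega(c)\prod_{i\notin c}(1+\bar u_i(|c|)-12mN^{-3})\ge\bar Z(c)/2$ to $Z$. \qed

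The next lemma says that a query cannot spread its weight over too many exposed cliques.

\begin{lem}\label{lem:entropy}
If $E$ is admissible, then $\sum_cw_c^{1/2}\le e^b$. Consequently, $\sum_cw_c^{1-1/(2b)}\le e$.
\end{lem}

\noindent\textbf{Proof:} Fix a maximal clique of $E$. Among its subsets of size $s$, let $c'$ maximize $w_{c'}$. Let $c$ be another such subset, with $|c\setminus c'|=j$. Then
\[
\omega(c\cup c')\,\omega(c\cap c')=e^{bj^2}\omega(c)\,\omega(c').
\]
We have $\bar u_i(s-j)\ge\bar u_i(s)$. By \eqref{spread}, we also have $1+\bar u_i(s+j)\ge e^{-bj/m}(1+\bar u_i(s))$. Hence
\[
1\ge w_{c\cup c'}w_{c\cap c'}\ge e^{bj^2-kbj/m}w_cw_{c'}\ge e^{bj/2}w_c^2 .
\]
There are at most $k^{2j}$ such $c$. Summing over $j$, $s$ and the maximal cliques gives
\[
\sum_cw_c^{1/2}\le e^{b/2}(k+1)\sum_{j\ge0}k^{2j}e^{-bj/8}\le e^b .
\]
By Jensen's inequality, $\sum_cw_c(w_c^{-1/2})^{1/b}\le(\sum_cw_c^{1/2})^{1/b}\le e$. \qed

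Given the graph on $E$, the \emph{fresh model} adds to $E$ an independent copy of the Poisson vertex process, and draws all remaining edges independently. Write $\E^\circ$ for its expectation. Call $z\notin E$ \emph{exceptional} if, for some clique $c\subset E$, it is adjacent to all of $c$ and
\[
h(z)\le b|c|+\log w_c-3\ell .
\]

\begin{lem}\label{lem:moment}
Let $E$ be admissible. In the fresh model the following hold.
\begin{enumerate}[label=(\roman*)]
\item The expected number of exceptional vertices is at most $N^{-3}$.
\item $\E^\circ\sum e^{|K|}w(c,K)\le7N$, where the sum is over pairs with no exceptional vertex.
\item Fix a finite set $K'$ of additional vertices, and the graph on $E\cup K'$. If $|K'|+j\le j_0$, then for each $c$, the expected sum of $w(c,K'\cup K'')$ over sets $K''$ of $j$ fresh vertices is at most $k^jw(c,K')$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:} (i) By \eqref{spread}, a block has on average at most $e^h/m$ vertices of level $h<6m$. So $c$ contributes at most $(2k/m)w_cN^{-3}$.

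(ii) Apply Lemma \ref{lem:mecke}. Each factor $e^b$ in $\omega(c\cup K)/\omega(c)$ cancels the probability of the corresponding edge. If $|K|=j\ge1$, each vertex has at most $y_c+bj+bj_0$ possible levels, where $y_c=-\log w_c$. Use \eqref{spread}, the inequality $x^j/j!\le2^{-j}e^{2x}$, and $m=1000bk$. The contribution of $c$ and $j$ is at most
\[
\frac{w_c}{j!}\Big(\frac{ek(y_c+bj+bj_0)}m\Big)^j\le w_c\,2^{-j}e^{0.01(y_c/b+j+j_0)}\le N\,0.6^j\,w_c^{1-1/(2b)} .
\]
This bound also holds for $j=0$. Sum it, using Lemma \ref{lem:entropy}.

(iii) If $(c,K'\cup K'')$ is tight, then so is $(c,K')$. Use the same cancellation and the first inequality in \eqref{spread}. \qed

\subsection{Proof of Proposition \ref{prop:mass}}\label{pf:mass}

Let $G$ be regular. Take the query $(\sigma,y)=(1,0)$, so that $\mu=\gamma_d$, and take $E=\emptyset$. Then $u(z)\le(2\pi)^{-m/2}$, so all levels exceed $h_k$. Also $\bar u_i(0)\ge\gamma_m\{|x|\le1.5\sqrt m\}\ge0.99$. By \eqref{Zlow} and Lemma \ref{lem:headtail},
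\[
\int e^{U_G}d\gamma_d\ge1.99^k/4 .
\]
Every head is empty, so the summation in the proof of Lemma \ref{lem:headtail} gives $\sum_{|K|=j}\omega(K)\le2\binom kj$. For $v\notin\mathcal T_G$, the clique in \eqref{pointwise} has fewer than $k/4$ vertices. By \eqref{halo},
\[
\int_{\R^d\setminus\mathcal T_G}e^{U_G}d\gamma_d\le4\sum_{j<k/4}\binom kj\le4\cdot1.76^k .
\]
The ratio of the two integrals tends to zero. \qed

\subsection{Proof of Proposition \ref{prop:growth}}\label{pf:growth}

We may assume that no grid point is read twice. Note that $Q+1\le N$.

\medskip\noindent
\textbf{Step 1: exposure.} We define sets $\emptyset=E_0\subset E_1\subset\cdots$. They are used only in the analysis, and the algorithm does not see them.

In round $s$, let $w^s(c,K)$ be the sum of $w(c,K)$ over the coarse queries of that round, computed with $E=E_{s-1}$. Independently \emph{mark} each pair with $1\le|K|\le j_0$, with probability $\min(1,N^{11}w^s(c,K))$. Obtain $E_s$ by adding the vertices of all marked pairs. The \emph{history} $\mathcal H_s$ consists of the answers and marks in rounds $1,\dots,s$, together with the graph on $E_s$.

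Let $\mathcal G_s$ be the event that $G$ is regular and that the following hold for each $t\le s$.
\begin{enumerate}[label=(G\arabic*)]
\item At most $N^{18}$ pairs are marked in round $t$.
\item For each $z\in E_t\setminus E_{t-1}$, the neighbors of $z$ in $E_{t-1}$ form a clique.
\item The set $E_t\setminus E_{t-1}$ contains no clique of size $2j_0$.
\item At each query of round $t$, we have $|S_G-S_{G\setminus A}|\le N^{-4}$ for all $A\subset G\setminus E_t$ with $|A|\le d$.
\item Each noise coordinate in round $t$ has absolute value at most $N^{-2}-N^{-4}$.
\end{enumerate}
Call a history \emph{good} if it satisfies (G1)--(G3).

For a good history, $E_s$ is admissible. Indeed, $|E_s|\le Rj_0N^{18}\le N^{20}$. For a nonempty maximal clique, let $t$ be the last round in which it gains a vertex, and let $K$ be its part in $E_t\setminus E_{t-1}$. By (G2) and maximality, the clique consists of $K$ and all common neighbors of $K$ in $E_{t-1}$. By (G3), there are therefore at most $(N^{20}+1)^{2j_0}\le e^{b/2}$ maximal cliques.

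\medskip\noindent
\textbf{Step 2: the unexposed graph is dominated by a fresh one.} Let $F(\mathcal H,A)\ge0$ depend on a history and on the graph on $E_s\cup A$, and vanish for $|A|>d$. We claim that
\begin{equation}\label{dom}
\E\Big[\mathbf 1_{\mathcal G_s}\sum_{A\subset G\setminus E_s}F(\mathcal H_s,A)\Big]\le\sup_{\mathcal H\text{ good}}\E^\circ\sum_AF(\mathcal H,A).
\end{equation}

Given $G$, the history has a density $f_G(\mathcal H)$ with respect to Lebesgue measure on the answers and counting measure on the marks. It is a product of uniform noise densities and Bernoulli factors.

On $\mathcal G_s$, delete a set $A\subset G\setminus E_s$ with $|A|\le d$, keeping the history fixed. The queries are unchanged. By (G4) and (G5), every answer remains in the support of its noise density, so those factors are unchanged. The marking probability of a pair depends only on the earlier history and on the pair's own vertices and edges. So the deletion only removes the factors of the unmarked pairs that meet $A$, each of which is at most $1$. Hence $f_G(\mathcal H)\le f_{G\setminus A}(\mathcal H)$.

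The left side of \eqref{dom} is thus at most
\[
\E\sum_{A\subset G}\int_{\rm good}f_{G\setminus A}(\mathcal H)F(\mathcal H,A)\,d\mathcal H
=\E\int_{\rm good}f_G(\mathcal H)\Big(\E^\circ\sum_AF(\mathcal H,A)\Big)d\mathcal H,
\]
where the equality is Lemma \ref{lem:mecke}. Since $f_G$ integrates to $1$, \eqref{dom} follows.

\medskip
In Steps 3--5 we work on $\mathcal G_{s-1}$, and apply \eqref{dom} with $s-1$ in place of $s$. This is allowed because $\mathcal H_{s-1}$ determines the queries of round $s$. We show that (G1)--(G4) hold in round $s$, outside an event of probability $O(N^{-2})$.

\medskip\noindent
\textbf{Step 3: total weight.} Use \eqref{dom}, \eqref{near}, Lemma \ref{lem:moment}(i)--(ii) and Markov's inequality. Outside an event of probability $O(N^{-2})$, no vertex outside $E_{s-1}$ is near a fine query or exceptional for a coarse query, and
\begin{equation}\label{total}
\sum_{(c,K)}e^{|K|}w^s(c,K)\le N^5 .
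\end{equation}
Given \eqref{total}, the expected number of marks is at most $N^{16}$. This gives (G1).

\medskip\noindent
\textbf{Step 4: unexposed vertices have little influence.} Suppose that the pairs with $z\in K$ and $|K|\le j_0$ have total weight at least $N^{-9}$. Then $z$ stays outside $E_s$ with probability at most $e^{-N^2}$. There are at most $e^{4m}$ vertices, so we may assume that all such $z$ are exposed.

By \eqref{total}, the pairs with $|K|>j_0$ have total weight at most $e^{-j_0}N^5=N^{-9}$. Lemma \ref{lem:headtail} now gives $I(z)\le10N^{-9}$ for every $z\notin E_s$ and every query of the round. Proposition \ref{prop:stab} gives (G4).

\medskip\noindent
\textbf{Step 5: exposed vertices have few extra edges.} The implied constants in this step do not depend on $C_*$.

If (G2) fails, some marked pair $(c,K)$ has an edge from $K$ to $E_{s-1}\setminus c$. In the fresh model, this edge is independent of $w^s(c,K)$. By \eqref{dom} and Lemma \ref{lem:moment}(iii), the probability is at most
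\[
N^{11}\cdot N\sum_{j\le j_0}k^j\cdot j_0N^{20}e^{-b}=e^{O(\ell^2)-b}\le N^{-2}.
\]

If (G3) fails, take a clique of size $2j_0$ in $E_s\setminus E_{s-1}$. Take a minimal cover of it by marked sets $K_1,\dots,K_g$, so that $2\le g\le2j_0$. By minimality, some vertex $z$ of the clique lies only in $K_g$. Since $|K_g|\le j_0$, it has at least $j_0$ neighbors in $(K_1\cup\dots\cup K_{g-1})\setminus K_g$.

Put $w^s(K)=\sum_cw^s(c,K)$ and $K_j'=K_j\cap(K_1\cup\dots\cup K_{j-1})$. The sets $K_j$ are distinct, so they are marked independently. In view of \eqref{total} and \eqref{dom}, it suffices to bound
\[
\E^\circ\sum\ \prod_{j=1}^gN^{11}w^s(K_j)\,\mathbf 1\{w^s(K_j')\le N^5\}.
\]
The sum is over sequences of sets of size at most $j_0$ in which some $z\in K_g\setminus K_g'$ has such $j_0$ neighbors. They involve at most $2j_0^2\le d$ vertices.

Integrate out $K_j\setminus K_j'$ for $j=g,g-1,\dots,1$. There are at most $(2j_0^2+1)^{j_0}$ choices of $K_j'$. By Lemma \ref{lem:moment}(iii), each step gives a factor of at most
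\[
N^{16}(2j_0^2+1)^{j_0}\sum_{i\le j_0}k^i=e^{O(\ell^2)} .
\]
The extra edges at $z$ occur in none of the weights. So the step $j=g$ gives a further factor of at most $j_0(2j_0^2)^{j_0}e^{-bj_0}$. The total is $e^{O(\ell^3)-bj_0}\le N^{-2}$, if $C_*$ is large.

\medskip\noindent
\textbf{Step 6: the output.} There are at most $(Q+1)(d+1)\le4N$ noise coordinates. So the probability that (G5) ever fails is at most $4/N$. With Lemma \ref{lem:lln} and Steps 3--5, we get $\Prob(\mathcal G_R)=1-o(1)$.

The output $\hat v$ is a function of $\mathcal H_R$. By \eqref{dom} and \eqref{near}, with probability $1-o(1)$ all vertices near $\hat v$ lie in $E_R$. By (G3), every clique in $E_R$ has fewer than $2j_0R$ vertices. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Put
\[
\lambda^2=\frac{1+C_0}{L_0},\qquad n'=\frac n{12C_0\lambda^2},\qquad k=\Big\lfloor\sqrt{n'/(1000b)}\Big\rfloor .
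\]
If $c_0$ is small, the hypothesis on $R$ makes $k$ as large as required, and gives $2j_0R\le k/8$. Also $n'/4\le d\le n'$.

\paragraph{The data}
Let $p_0$ be the law of $(\lambda V,\xi')$, where $V\sim\nu_G$ and $\xi'\sim\gamma_{n-d}$ are independent. On the first $d$ coordinates, the Hessian of $\log p_0$ is $\lambda^{-2}(D^2U_G-I_d)$. Its norm is at most $L_0$ by Proposition \ref{prop:smooth}. On the other coordinates it is $-I_{n-d}$.

Moreover, $\E e^{|V|^2/4}\le e^{2C_0d}2^{d/2}\le e^{3C_0d}$. Since $\lambda^2\le n$, Jensen's inequality gives
\[
\E e^{|X_0|^2/(4n)}\le e^{3C_0d\lambda^2/n}\big(1-\tfrac1{2n}\big)^{-n/2}\le e^{1/4+1/3}<2 .
\]
So $p_0\in\mathcal P_n(L_0,1)$.

\paragraph{The oracle}
The first $d$ coordinates of $X_t$ have the law of $\lambda_t(\sqrt{1-\sigma^2}\,V+\sigma\xi)$, where
\[
\lambda_t^2=e^{-t}\lambda^2+1-e^{-t}\ge1,\qquad\sigma^2=(1-e^{-t})/\lambda_t^2 .
\]
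Let $x'$ denote the first $d$ coordinates of $x$, and put $y=\sqrt{1-\sigma^2}\,x'/\lambda_t$. By \eqref{OU},
\[
\log p(t,x)=(\text{a function independent of }G)+\log\bar p(\sigma,y)-\log\bar p(1,0).
\]
Thus $(\log p,\nabla\log p)$ is a known affine function of $S_G(\sigma,y)$ and $S_G(1,0)$, with coefficients of norm at most $1$.

Define $\mathcal O$ by replacing these two values with $\hat S_G$ at the nearest grid points. By \eqref{S} and Proposition \ref{prop:smooth}, $S_G$ is $e^{O(d)}$-Lipschitz in $(\sigma,y)$. So the rounding and the noise each contribute at most $\delta/4$ per value, and $\mathcal O$ is $\delta$-accurate.

\paragraph{The conclusion}
Fix the random seed of the sampler. It becomes an algorithm as in Proposition \ref{prop:growth}, with output $\hat v=\hat X'/\lambda$. Average over the seed, and use Proposition \ref{prop:mass}. We find one graph and one realization of the noise such that $\nu_G(\mathcal T_G)\ge0.99$ and the conclusion of Proposition \ref{prop:growth} holds with probability at least $0.99$ over the seed.

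Suppose that this conclusion holds, and let $v\in\mathcal T_G$ have clique $K$. At least $k/4-2j_0R\ge k/8$ vertices of $K$ are not near $\hat v$. In each of their blocks, $|v_i-\hat v_i|\ge(2a-2r)\sqrt m\ge a\sqrt m$. For $\mathcal T=\lambda\mathcal T_G\times\R^{n-d}$, we obtain
\[
\dist(\hat X,\mathcal T)\ge\lambda a\sqrt{d/8}\ge a\sqrt{n/(384C_0)}\ge c_0\sqrt n .
\]
\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Let $\pi_\tau=p_0*\mathcal N(0,\tau I_n)$ and $s_\tau=\nabla\log\pi_\tau$. Then
\[
s_\tau(y)=(1+\tau)^{-1/2}\,\nabla\log p\big(\log(1+\tau),\,y/\sqrt{1+\tau}\big).
\]
So the oracle provides $\hat s_\tau$ with uniform error $\delta/\sqrt{1+\tau}$. The time $T_*$ corresponds to $\tau=1/L_0$.

Integration by parts gives $\E|\nabla\log p_0(X_0)|^2\le nL_1$. Averaging over Gaussian translations then gives $\TV(\pi_\tau,p_0)\le\frac12\sqrt{\tau nL_1}$. Put $\tau_*=\varepsilon^2/(8nL_1)$, so that $\TV(\pi_{2\tau_*},p_0)\le\varepsilon/4$.

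Let $J\ge0$ be the largest integer with $2^J\tau_*\le\min(n,1/(2L_0))$, or $0$ if there is none. Put $\tau_0=2^J\tau_*$. Then $J=O(\log\Lambda)$ and $n/\tau_0\le2+4nL_0$.

\medskip\noindent
\textbf{Step 1: large noise.} Let $\pi'$ be $p_0$ conditioned on $|x|\le\varrho$, where $\varrho^2=Cn\log\Lambda$. Let $s_\tau'$ be its smoothed scores. By Tweedie's formula, $\tau(s_\tau-s'_\tau)(y)$ is the difference of the two posterior means. This equals the posterior expectation of $(X_0-M(y))\mathbf 1\{|X_0|>\varrho\}$, where $M(y)$ is the posterior mean under $\pi'$. Since $|M|\le\varrho$ and $\pi'_\tau\le2\pi_\tau$, we have for $\tau\ge\tau_0$
\[
\tau\,\E_{\pi'_\tau}|\hat s_\tau-s'_\tau|^2\le2\delta^2+\frac{16}{\tau_*}\E\big[|X_0|^2;\,|X_0|>\varrho\big].
\]
By Assumption \ref{ass:class}, the constants can be chosen so that this bound and $\TV(\pi',p_0)$ are below any fixed power of $1/\Lambda$.

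Divide all lengths by $2\sqrt n$, and apply Proposition \ref{prop:settle} to $\pi'$. Here $d_\star\le C(1+n\min(L_0,1))\log\Lambda$. We obtain a sample within $\varepsilon/2$ of $\pi_{\tau_0}$ in total variation, with $O((1+\sqrt n\,e^{-T_*/2})\log^7\Lambda)$ evaluations. At the price of this error, we may assume that the sample is exact.

\medskip\noindent
\textbf{Step 2: small noise.} We use parallel Picard iteration, as in \cite{CRYR,GCC}. For $\tau\le1/(2L_0)$, every posterior is $1/(2\tau)$-strongly log-concave. By the Brascamp--Lieb inequality \cite{BL}, its covariance is at most $2\tau I_n$. Hence $Ds_\tau=\tau^{-2}\mathrm{Cov}-\tau^{-1}I_n$ has norm at most $1/\tau$. This is a form of the finite-time estimate of \cite{MWXY}.

The backward process solves $dY=s_\tau(Y)\,|d\tau|+dW$ as $\tau$ decreases. Along it, $s_\tau(Y_\tau)$ is a martingale with second moment at most $n/\tau$. Consider a dyadic interval $[\tau/2,\tau]\subset[\tau_*,\tau_0]$, with points $\tau^j=\tau-j\tau/(2D)$ for $0\le j\le D$. Let $\Xi_j$ be the Brownian increment from $\tau$ to $\tau^j$. From the current point $y$, set $y_j^0=y$ and
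\[
y_j^{q+1}=y+\Xi_j+\frac\tau{2D}\sum_{i<j}\hat s_{\tau^i}(y_i^q).
\]
Each iteration takes one round.

Put $\Delta=\E|y-Y_\tau|$ and $\Delta_j^q=\E|y_j^q-Y_{\tau^j}|$. Martingale increments are orthogonal, so the Riemann sums along $Y$ have expected error at most $\sqrt{n\tau/D}$. As $\tau\le n$, we get
\[
\Delta_j^{q+1}\le\Delta+n(\delta+D^{-1/2})+\frac1D\sum_{i<j}\Delta_i^q,\qquad\Delta_j^0\le\Delta+n .
\]
Induction on $q$ gives $\Delta_D^q\le4\Delta+3n(\delta+D^{-1/2})+n/q!$.

Take $D=\lceil\Lambda^C\rceil$, $q=\lceil C\log\Lambda\rceil$ and $\delta\le\Lambda^{-C}$. Since $4^J$ is polynomial in $\Lambda$, the expected error after all $J$ intervals is at most $\varepsilon\sqrt{\tau_*}/4$. Finally, add an independent $\mathcal N(0,\tau_*I_n)$ vector. The result is within $\varepsilon/4$ of $\pi_{2\tau_*}$ in total variation. The three errors sum to $\varepsilon$, and Step 2 uses $O(\log^2\Lambda)$ rounds.

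For the second assertion, take $J=0$ and use $d_\star\le n$. \qed

\begin{thebibliography}{99}

\bibitem{Auto} N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

\bibitem{AGR} N. Anari, R. Gao and A. Rubinstein. Parallel sampling via counting. \emph{STOC}, 2024.

\bibitem{BBDD} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22:366--389, 1976.

\bibitem{Settle} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

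\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

\bibitem{CRYR} H. Chen, Y. Ren, L. Ying and G. M. Rotskoff. Accelerating diffusion models with parallel sampling: inference at sub-linear time complexity. \emph{NeurIPS}, 2024.

\bibitem{FGNRT} U. Feige, D. Gamarnik, J. Neeman, M. Z. R\'acz and P. Tetali. Finding cliques using few probes. \emph{Random Structures \& Algorithms} 56, 2020.

\bibitem{GCC} S. Gupta, L. Cai and S. Chen. Faster diffusion sampling with randomized midpoints: sequential and parallel. \emph{ICLR}, 2025.

\bibitem{HZ} Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. \emph{COLT}, 2025.

\bibitem{HJA} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem{JL} Y. Jiao and G. Li. Instance-dependent convergence theory for diffusion models. arXiv:2410.13738, 2024.

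\bibitem{KW} Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{MWXY} C. Mooney, Z. Wang, J. Xin and Y. Yu. Global well-posedness and convergence analysis of score-based generative models via sharp Lipschitz estimates. arXiv:2405.16104, 2024.

\bibitem{Acc} Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem{XP} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\end{thebibliography}

\end{document}
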